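\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\bf Minimax Curve Recovery in the Factor-augmented Smoothing Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the factor-augmented smoothing model, $n$ smooth curves are observed at $p$ points with an error driven by latent factors. Gao, Shang and Yang gave a convergence rate for the smoothing coefficients after projection off the factors, with a fixed basis and $p$ proportional to $n$. We remove the projection and both restrictions. For curves in an arbitrary ellipsoid, and loadings with an arbitrary profile of energy over frequency bands, we determine the minimax risk of recovering the curves, up to constants and for all $n$ and $p$. A closed-form estimator attains it. For curves of Sobolev smoothness $\beta$ and loadings no smoother than $\gamma\in(0,\beta)$, the risk is of order
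\[
n^{-1}+p^{-\frac{2\beta}{2\beta+1}}+p^{-\frac{\beta-\gamma}{\beta}}+(np^2)^{-\frac{2(\beta-\gamma)}{2\beta+2\gamma+1}}.
\]
This rate can be attained without knowing $\beta$ or $\gamma$, with no logarithmic loss. Least squares can miss it by a power of $p$, whatever the number of basis functions. Uniformly consistent recovery is possible if and only if $\gamma\le\beta$.
\end{abstract}

\section{Introduction}

Functional data reach the analyst as noisy values on a grid, and most analyses begin by reconstructing the curves (Ramsay \& Silverman 2005). Classical smoothers treat the noise as uncorrelated along the curve. To allow for systematic measurement error, Gao, Shang \& Yang (2021, 2024) proposed the factor-augmented smoothing model (FASM)
\begin{equation}\label{eq:fasm}
Y_{ij}=\mathcal X_i(u_j)+a_j^\top f_i+\epsilon_{ji},\qquad i=1,\dots,n,\quad j=1,\dots,p.
\end{equation}
Here $\mathcal X_i$ is a smooth curve, and neither the factors $f_i\in\mathbb R^r$ nor the loadings $a_j\in\mathbb R^r$ are observed. We write GSY for the 2021 version, to which all our comparisons refer.

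GSY expand each curve in a fixed number $K$ of known basis functions and estimate the coefficient matrix $C$ by penalized least squares. Let $M_F$ be the projection onto the orthogonal complement of the columns of $F=(f_1,\dots,f_n)^\top$. Their main result, Theorem~2, states that
\begin{equation}\label{eq:gsy}
n^{-1/2}\|(\wh C-C)M_F\|=O_p(p^{-1/2})\qquad\text{if $p/n$ has a positive limit},
\end{equation}
where $\|\cdot\|$ is the Frobenius norm. They also propose a nonparametric version, for which they give no rate. We improve on \eqref{eq:gsy} in three respects.
\begin{enumerate}
\item We bound the full error $\wh C-C$. The bound holds for all $n$ and $p$, and the curves need not lie in a finite-dimensional space.
\item We prove a matching lower bound. The minimax risk is of order
\[
\rho_0+\frac1n+\frac1{1+\I},
\]
where $\rho_0$ is the minimax risk without factors and $\I$ is an explicit index of how much rougher the loadings are than the curves.
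\item For Sobolev curves we obtain the four-term rate in the abstract, and an estimator that attains it without knowledge of either smoothness exponent.
\end{enumerate}

With a finite basis, \eqref{eq:fasm} is a regression with interactive effects (Bai 2009), or a multivariate regression with hidden variables. The latter has been studied by Wang et al.\ (2017), by McKennan \& Nicolae (2019), who allow weak factors, and by Bing et al.\ (2022). In these papers the signal lies in the span of a known design, so least squares residuals contain none of it. The optimal rate for estimating the factor space from such residuals is due to Cai \& Zhang (2018), and it is the one-band case of $1/(1+\I)$. For infinite-dimensional curves no part of the data is free of signal, and this is the difficulty addressed here. Within functional data analysis, Descary \& Panaretos (2019) separate a smooth process from a rough one with banded covariance, and H\"ormann \& Jammoul (2022) use a factor model for the signal. Neither setting covers \eqref{eq:fasm}. We know of no earlier minimax theory for curve recovery in this model.

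Several ideas are borrowed. High-frequency coefficients serve as approximate negative controls in the sense of Gagnon-Bartsch \& Speed (2012). Weighted principal components for data of unequal quality are studied by Hong et al.\ (2023), and our smoother is that of Pinsker (1980). That a parametric component can call for less smoothing than the curve was observed for partial splines by Rice (1986).

Section~\ref{se:mot} gives three motivating examples, and Section~\ref{se:model} defines the model and the estimator. The general bounds are in Section~\ref{se:theory}. Section~\ref{se:np} treats Sobolev curves and adaptation, and Section~\ref{se:con} concludes. The theorems are proved in the appendices.

\section{Motivation}\label{se:mot}

The first example explains why we remove $M_F$. The other two show that the answer must then depend on the shape of the loadings.

\subsection{The projected error does not see the factors}

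With a $p\times K$ basis matrix $\Phi$, the model reads $Y=\Phi C+AF^\top+E$. The ordinary smoother $\check C=(\Phi^\top\Phi)^{-1}\Phi^\top Y$ ignores the factors, and yet
\[
(\check C-C)M_F=(\Phi^\top\Phi)^{-1}\Phi^\top EM_F .
\]
It therefore satisfies \eqref{eq:gsy}. Its full error contains $(\Phi^\top\Phi)^{-1}\Phi^\top AF^\top$, so it is inconsistent whenever the loadings have a non-negligible smooth part. A gain from modeling the factors can show only in the unprojected error.

\subsection{Loadings as smooth as the curves}

Let $r=1$, $a_j=a(u_j)$ for a smooth function $a$, and $\mathcal X_i=\xi_ia$, with $\xi_i$ and $f_i$ independent standard normal. The data depend on $(\xi_i,f_i)$ only through $\xi_i+f_i$. The factor is strong and independent of the curves, but no amount of data recovers them.

\subsection{Step jumps of random height}

A jump at a common location, with a centered random height, is a factor whose loading is a step function. Its Fourier coefficients decay like $1/k$. Those of a smooth curve decay faster, but they need not vanish. Low frequencies thus confuse the jump with the curve, while high frequencies lose it in the noise. The best frequency for measuring a factor need not be the best cutoff for smoothing.

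\section{Model specification and estimation}\label{se:model}

\subsection{Model statement}

Let $\phi_1,\dots,\phi_p$ be basis functions, ordered from smooth to rough, such that $\Psi=(\phi_k(u_j))_{j,k}$ satisfies $\Psi^\top\Psi=pI_p$. Any system that is linearly independent on the grid can be orthonormalized and completed to this form. Write $\mathcal X_i(u_j)=\sum_{k\le p}c_{ik}\phi_k(u_j)$, and let $C$ be the $p\times n$ matrix with columns $c_i=(c_{i1},\dots,c_{ip})^\top$. Let $Y$ and $E$ be the $p\times n$ matrices of data and errors, and let $A=(a_1,\dots,a_p)^\top$. Multiplying by $\Psi^\top/p$ turns \eqref{eq:fasm} into
\begin{equation}\label{eq:seq}
Z=C+BF^\top+N,\qquad (Z,B,N)=p^{-1}\Psi^\top(Y,A,E).
\end{equation}
The risk of an estimator is its mean squared error on the grid,
\[
\Rk(\wh C)=\frac1n\E\|\wh C-C\|^2=\frac1{np}\sum_{i,j}\E\{\wh{\mathcal X}_i(u_j)-\mathcal X_i(u_j)\}^2 .
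\]
As in GSY, $r$ is known. We assume $n>r$. We write $\|\cdot\|_\op$ for the spectral norm, $\lambda_k(\cdot)$ for the $k$th largest eigenvalue, $P_U$ for the projection onto the column space of $U$, and $M_U=I-P_U$.

\subsection{Estimation}

The estimator uses two $p\times p$ matrices, a smoother $S$ and a weight matrix $W\succeq0$. Let $\wh P$ be the projection onto $r$ leading eigenvectors of $Z^\top WZ$, with ties broken measurably, and put
\begin{equation}\label{eq:est}
\wh C=SZ\wh M,\qquad \wh M=I_n-\wh P .
\end{equation}
Thus $W$ selects the frequencies from which the factors are learned, and $S$ selects those kept in the curves.

The estimator of GSY is a special case. Let $R\succeq0$ be their $K\times K$ penalty matrix and $\alpha\ge0$ their tuning parameter. Let $C_1$ denote the first $K$ rows of $C$, with the other rows set to zero. Their criterion, divided by $p$, is
\[
\|Z-C-\Lambda\|^2+(\alpha/p)\tr(C_1^\top RC_1),\qquad \operatorname{rank}\Lambda\le r .
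\]
Put $S_\alpha=\diag\{(I_K+\alpha R/p)^{-1},0\}$. For given $\Lambda$, the minimum is attained at $C=S_\alpha(Z-\Lambda)$ and equals $\|(I-S_\alpha)^{1/2}(Z-\Lambda)\|^2$. By the Eckart--Young theorem, this is smallest at $\Lambda=Z\wh P$, where $\wh P$ is computed with $W=I-S_\alpha$. Hence \eqref{eq:est} with $(S,W)=(S_\alpha,I-S_\alpha)$ is a global minimizer, and no iteration is needed. We denote it by $\wh C_\alpha$.

\begin{remark}
If $\alpha R$ is nonsingular, every minimizer has this form. Otherwise one may add to the first $K$ rows any matrix $D\wh P$ with $\alpha RD=0$, so a minimizer has to be selected. Ours satisfies $\wh C\wh P=0$, the sample version of the orthogonality between curves and factors.
\end{remark}

\section{Asymptotic theory}\label{se:theory}

\subsection{Assumptions}

Fix $M_0\ge\max\{7,r(r+1)\}$. In this section, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $r$ and $M_0$.

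\begin{assumption}\label{as:c}
For given $1=\tau_1\ge\dots\ge\tau_p\ge0$, the variable $Q=n^{-1}\sum_{i,k}c_{ik}^2/\tau_k$ satisfies $\E Q\le1$ and $\E Q^2\le M_0$. If $\tau_k=0$, then $c_{ik}=0$ and the term is omitted.
\end{assumption}

A finite basis corresponds to $\tau_k=\one\{k\le K\}$, and Sobolev smoothness to $\tau_k=k^{-2\beta}$. The curves may be deterministic, or random and dependent on one another.

Divide $\{1,\dots,p\}$ into consecutive bands $\B_1,\dots,\B_L$. Let $m_l=|\B_l|$ and $t_l=\max_{k\in\B_l}\tau_k$. A subscript $l$ on $B$, $C$, $N$ or $Z$ selects the rows in $\B_l$.

\begin{assumption}\label{as:b}
The matrix $B$ is deterministic and $\|B\|_\op\le M_0$. For given $s_l\ge0$ with $\sum_ls_l\le1$, we have $B_l^\top B_l\succeq s_lI_r$ for every $l$.
\end{assumption}

The number $s_l$ is the energy that the loadings are guaranteed to have in band $l$, and it may be zero. Random loadings independent of everything else are handled by conditioning.

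\begin{assumption}\label{as:f}
$F$ is independent of $C$, $\|\E FF^\top\|_\op\le M_0$, and $\E\|F^\top F/n-I_r\|^2\le M_0/n$.
\end{assumption}

The moment conditions hold, for suitable $M_0$, if the $f_i$ are independent with mean zero, identity covariance and bounded fourth moments. They also permit weak serial dependence.

\begin{assumption}\label{as:e}
The $\epsilon_{ji}$ are i.i.d.\ and independent of $(C,F)$, with mean zero, variance $\sigma^2>0$ and $\E|\epsilon_{ji}|^5\le M_0\sigma^5$.
\end{assumption}

GSY assume eight moments. We put $\nu=\sigma^2/p$, so that the columns of $N$ are independent with covariance $\nu I_p$. The minimax risk is $\Rk^*=\inf_{\wh C}\sup\Rk(\wh C)$, where the supremum is over all models satisfying Assumptions~\ref{as:c}--\ref{as:e} with the given $(\tau_k)$, bands, $(s_l)$ and $\sigma$.

\subsection{Asymptotic properties}

For $S=\diag(h_1,\dots,h_p)$ with $0\le h_k\le1$, let
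\[
\rho(S)=\max_k(1-h_k)^2\tau_k+\nu\sum_kh_k^2,\qquad \rho_0=\min_S\rho(S).
\]
The number $\rho_0$ is Pinsker's bound, the minimax risk when the factor term is absent. Define the weights and the \emph{separation index} by
\begin{equation}\label{eq:index}
w_l=\frac{s_l}{s_l(t_l+\nu)+m_l\nu^2/n},\qquad
\I=\sum_{l=1}^Lw_ls_l .
\end{equation}
The denominator accounts for contamination by the curves, for noise, and for the cost of not knowing the loadings. Our main result consists of the next two theorems, which hold in finite samples.

\begin{theorem}\label{th:up}
Let Assumptions~\ref{as:c}--\ref{as:e} hold. Let $W$ be diagonal with value $w_l$ on $\B_l$, and let $S$ be diagonal with entries in $[0,1]$. For a constant $c=c(r,M_0)$, the estimator \eqref{eq:est} satisfies
\[
\Rk(\wh C)^{1/2}\le\rho(S)^{1/2}+c\Big(\frac1n+\frac1{1+\I}\Big)^{1/2}.
\]
\end{theorem}

\begin{theorem}\label{th:low}
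Suppose that $m_l\ge r$ and $t_l\le M_0\min_{k\in\B_l}\tau_k$ for all $l$. Then $\Rk^*\ge\rho_0$ and
\[
\Rk^*\asymp\rho_0+\frac1n+\frac1{1+\I}.
\]
The lower bounds hold already for i.i.d.\ Gaussian curves, factors and errors.
\end{theorem}

The conditions of Theorem~\ref{th:low} say that each band has room for $r$ loadings and that $\tau_k$ is roughly constant on it. For $r=1$ they always hold with bands of size one.

\begin{remark}\label{re:sharp}
Uniformly consistent recovery is possible if and only if $\rho_0\to0$, $n\to\infty$ and $\I\to\infty$. If $n^{-1}+(1+\I)^{-1}=o(\rho_0)$, then $\Rk^*/\rho_0\to1$, so the factors do not even change the constant.
\end{remark}

We now return to the setting of GSY. Take $\tau_k=\one\{k\le K\}$ with $K<p$, the bands $\{1,\dots,K\}$ and $\{K+1,\dots,p\}$, and $(s_1,s_2)=(0,s)$ with $0<s\le1$. If $\Phi$ consists of the first $K$ columns of $\Psi$, the energy condition is $A^\top M_\Phi A/p\succeq sI_r$. Here
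\[
\rho_0=\frac{K\sigma^2}{p+K\sigma^2},\qquad \frac1\I=\frac{\sigma^2}{ps}+\frac{(p-K)\sigma^4}{np^2s^2}.
\]

\begin{theorem}\label{th:gsy}
In this setting, let Assumptions~\ref{as:c}--\ref{as:e} hold with $\sigma$ fixed. Let $n\to\infty$, with $p,K,s,\alpha,R$ depending on $n$ in any way, and put $\zeta=(K/p)^{1/2}+\I^{-1/2}+\alpha\|R\|_\op/(ps)$. Then
\begin{enumerate}
\item[(i)] $n^{-1/2}\|\wh C_\alpha-CM_F\|=O_p(\zeta)$;
\item[(ii)] $n^{-1/2}\|\wh C_\alpha-C\|=O_p(\zeta+n^{-1/2})$.
\end{enumerate}
For (i), Assumption~\ref{as:f} can be replaced by $F^\top F/n\to I_r$ in probability.
\end{theorem}

Suppose that $K$ and $s$ are fixed and that $\alpha\|R\|_\op=O(\sqrt p)$. Multiplying by $M_F$ in (i) gives \eqref{eq:gsy} with no condition on $p/n$. If $p=O(n)$, then (ii) gives \eqref{eq:gsy} with $M_F$ deleted. For $r\le K\le p-r$, Theorem~\ref{th:low} shows that the minimax risk is of order $p^{-1}+n^{-1}$, so the condition $p=O(n)$ is also necessary for this deletion.

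\begin{remark}
Two further hypotheses differ from those of GSY. First, they ask only for $\alpha=o(p)$. The ridge bias is of order $\alpha/p$, so we keep it in the bound. Second, their Assumption~3, in the form derived in their Appendix~A, requires $f_i^\top(F^\top F/n)^{-1}f_i<1$ for all $i$. These numbers average to $r$, so that condition cannot be met. We use $A^\top M_\Phi A/p\succeq sI_r$ instead. Like the invertibility of $\Phi^\top M_A\Phi/p$ used in their proof, it says that the column spaces of $A$ and $\Phi$ are at a positive angle.
\end{remark}

\section{Extending the theory to nonparametric smoothing}\label{se:np}

Let $p\ge4r$ and $L=\lfloor\log_2(p/r)\rfloor$. We use the dyadic bands with right endpoints $2r,4r,\dots,2^{L-1}r,p$, so that $m_l\asymp2^l$. For $\beta>1/2$ and $\gamma>0$, set
\begin{equation}\label{eq:sob}
\tau_k=k^{-2\beta},\qquad s_l=s\,2^{-2\gamma l},
\end{equation}
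where $0<s\le4^\gamma-1$, and take $M_0\ge(4r)^{2\beta}$. In a trigonometric basis, the curves have $\beta$ derivatives and the loadings have at most $\gamma$. Constants in this section may also depend on $\beta,\gamma,s$ and $\sigma$.

\subsection{Minimax rates}

\begin{theorem}\label{th:sob}
Under \eqref{eq:sob}, if $\gamma<\beta$, then
\begin{equation}\label{eq:rate}
\Rk^*\asymp n^{-1}+p^{-\frac{2\beta}{2\beta+1}}+p^{-\frac{\beta-\gamma}{\beta}}+(np^2)^{-\frac{2(\beta-\gamma)}{2\beta+2\gamma+1}}.
\end{equation}
If $\gamma=\beta$, then $\Rk^*\asymp n^{-1}+1/\log p$. If $\gamma>\beta$, then $\Rk^*\asymp1$.
\end{theorem}

The fourth term is at most the third when $n\ge p^{(2\gamma+1)/(2\beta)-1}$. It follows that the classical rate $p^{-2\beta/(2\beta+1)}$ survives the factors if and only if
\[
\gamma\le\frac{\beta}{2\beta+1}\qquad\text{and}\qquad n\gtrsim p^{2\beta/(2\beta+1)}.
\]
If the first inequality is strict, $p\to\infty$ and $n/p^{2\beta/(2\beta+1)}\to\infty$, then Pinsker's constant survives as well, by Remark~\ref{re:sharp}. The fourth term cannot be dropped in general. For $\beta=1$, $\gamma=0.9$ and $n=p^{1/4}$, it equals $p^{-3/32}$ and dominates the others.

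\begin{remark}
Step jumps belong to the class with $\gamma=1/2$. Take $u_j=(j-1/2)/p$, $\phi_1=1$, $\phi_{k+1}(u)=\sqrt2\cos(\pi ku)$, and $a_j=\one\{j\le tp\}$, where $tp$ is an integer and $t$ is bounded away from $0$ and $1$. The entries of $B$ are $b_1=t$ and
\[
b_{k+1}=\frac{\sqrt2\sin(\pi kt)}{2p\sin\{\pi k/(2p)\}}.
\]
Since $\sin^2(\pi kt)+\sin^2\{\pi(k+1)t\}\ge1-|\cos\pi t|$, we get $\|B_l\|^2\gtrsim2^{-l}$. For $\beta=2$ the rate for this class is $n^{-1}+p^{-3/4}$, compared with $p^{-4/5}$ without factors.
\end{remark}

The freedom to choose $W$ separately from $S$ matters. The least squares estimator $\wh C_0$, which is $\wh C_\alpha$ with $\alpha=0$, uses the same cutoff $K$ for both.

\begin{theorem}\label{th:ls}
Under \eqref{eq:sob}, let $r=1$, $0<\gamma<1/2$ and $n\ge p$. For all large $p$ and every deterministic $1\le K<p$,
\[
\sup\Rk(\wh C_0)\gtrsim p^{-\frac{2(\beta-\gamma)}{2(\beta-\gamma)+1}},
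\]
which exceeds \eqref{eq:rate} by a positive power of $p$.
\end{theorem}

\subsection{Adaptive estimation}

The filters in Theorem~\ref{th:up} depend on the class. To remove this dependence, we assume that
\begin{equation}\label{eq:subg}
\E\exp(u\epsilon_{ji})\le\exp(\bar\sigma^2u^2/2),\qquad u\in\mathbb R,
\end{equation}
for a known $\bar\sigma$. We select one band by a comparison rule in the style of Goldenshluger \& Lepski (2011), and then smooth by block thresholding (Cai 1999). Let $\kappa_0$ and $\kappa_1$ be sufficiently large absolute constants, and put
\[
\bar\nu=\kappa_0\Big(1+\frac Ln\Big)\frac{\bar\sigma^2}{p},\qquad
\psi_l(g)=\sqrt{\frac{\bar\nu}{g}}+\frac{\bar\nu}{g}\sqrt{\frac{m_l}{n}},\qquad\psi_l(0)=\infty .
\]

\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item For each $l$, let $\wh P_l$ project onto $r$ leading eigenvectors of $Z_l^\top Z_l$. Put
\[
\wh g_l=n^{-1}\{\lambda_r(Z_l^\top Z_l)-\lambda_{r+1}(Z_l^\top Z_l)\},\qquad
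\wh\delta_l=\min\{1,\kappa_1\psi_l(\wh g_l)\}.
\]
\item Let $\hat l$ minimize $\Xi(l)=\wh\delta_l+\max_{l'\ge l}(\|\wh P_l-\wh P_{l'}\|_\op-\wh\delta_{l'})_+$, and put $\wh M=I_n-\wh P_{\hat l}$.
\item With $\eta_l^2=2nm_l\bar\sigma^2/p$, let $\wt C$ have the blocks $\wt C_l=Z_l\wh M\,\one\{\|Z_l\wh M\|>2\eta_l\}$.
\end{enumerate}

\begin{theorem}\label{th:ad}
Let Assumptions~\ref{as:c}--\ref{as:e}, \eqref{eq:sob} and \eqref{eq:subg} hold, with $0<\gamma<\beta$. Then $\Rk(\wt C)$ is at most a constant times the right-hand side of \eqref{eq:rate}. The constant may also depend on $\bar\sigma$.
\end{theorem}

The algorithm uses none of $\beta,\gamma,s,M_0$. Since the lower bounds hold for Gaussian errors, it is rate optimal over all these classes at once.

\section{Conclusion and future work}\label{se:con}

Latent factors add two terms to the risk of smoothing. The term $1/n$ comes from chance correlation between curves and factors. The term $1/(1+\I)$ measures how well roughness distinguishes the loadings from the curves. Both are unavoidable, and a weighted principal component step followed by smoothing incurs nothing more.

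Several questions remain. We have taken $r$ as known and the idiosyncratic errors as i.i.d. The exact constant is obtained only when $\rho_0$ dominates, and Theorem~\ref{th:ls} covers only unpenalized least squares. The constants that our proof supplies for Algorithm~1 are conservative, and we have not calibrated them numerically. Limit distributions and confidence bands for the unprojected curves in the nonparametric model are also left open.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bai, J. (2009). Panel data models with interactive fixed effects. \emph{Econometrica} 77, 1229--1279.
\item Bing, X., Ning, Y. \& Xu, Y. (2022). Adaptive estimation in multivariate response regression with hidden variables. \emph{Ann. Statist.} 50, 640--672.
\item Cai, T. T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. \emph{Ann. Statist.} 27, 898--924.
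\item Cai, T. T. \& Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. \emph{Ann. Statist.} 46, 60--89.
\item Davis, C. \& Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.} 7, 1--46.
\item Descary, M.-H. \& Panaretos, V. M. (2019). Functional data analysis by matrix completion. \emph{Ann. Statist.} 47, 1--38.
\item Gagnon-Bartsch, J. A. \& Speed, T. P. (2012). Using control genes to correct for unwanted variation in microarray data. \emph{Biostatistics} 13, 539--552.
\item Gao, Y., Shang, H. L. \& Yang, Y. (2021). Factor-augmented smoothing model for functional data. arXiv:2102.02580.
\item Gao, Y., Shang, H. L. \& Yang, Y. (2024). Factor-augmented model for functional data. \emph{Statist. Sinica} 34, 1--26.
\item Gill, R. D. \& Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
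\item Goldenshluger, A. \& Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Ann. Statist.} 39, 1608--1632.
\item Hong, D., Yang, F., Fessler, J. A. \& Balzano, L. (2023). Optimally weighted PCA for high-dimensional heteroscedastic data. \emph{SIAM J. Math. Data Sci.} 5, 222--250.
\item H\"ormann, S. \& Jammoul, F. (2022). Consistently recovering the signal from noisy functional data. \emph{J. Multivariate Anal.} 189, 104886.
\item Ledoux, M. \& Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item McKennan, C. \& Nicolae, D. (2019). Accounting for unobserved covariates with varying degrees of estimability in high-dimensional biological data. \emph{Biometrika} 106, 823--840.
\item Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.} 16, 120--133.
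\item Ramsay, J. O. \& Silverman, B. W. (2005). \emph{Functional Data Analysis}, 2nd edn. Springer.
\item Rice, J. (1986). Convergence rates for partially splined models. \emph{Statist. Probab. Lett.} 4, 203--208.
\item Rudelson, M. \& Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.} 18, no.~82.
\item Vershynin, R. (2011). Spectral norm of products of random and deterministic matrices. \emph{Probab. Theory Related Fields} 150, 471--509.
\item Wang, J., Zhao, Q., Hastie, T. \& Owen, A. B. (2017). Confounder adjustment in multiple hypothesis testing. \emph{Ann. Statist.} 45, 1863--1894.
\end{list}}

\section*{Appendix A}

This appendix proves the theorems, using a proposition from Appendix~B and lemmas from Appendix~C. Throughout,
\[
\Omega=\{\|F^\top F/n-I_r\|_\op\le1/2\},\qquad e=\|\wh P-P_F\|_\op\le1 .
\]

\subsection*{Outline of the proofs}

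Lemma~\ref{le:transfer} reduces the upper bounds to a bound on $e$. To obtain one, we expand
\begin{equation}\label{eq:H}
Z^\top WZ=FGF^\top+FU^\top+UF^\top+\Delta+\nu\tr(W)I_n,
\end{equation}
where
\[
G=B^\top WB,\quad U=(C+N)^\top WB,\quad \Delta=(C+N)^\top W(C+N)-\nu\tr(W)I_n .
\]
Given $g>0$ with $G\succeq gI_r$, put
\begin{equation}\label{eq:xy}
\wt F=F+UG^{-1},\qquad x=\frac{\|UG^{-1/2}\|_\op}{\sqrt{ng}},\qquad y=\frac{\|\Delta\|_\op}{ng}.
\end{equation}
Lemma~\ref{le:pert} gives $e\le20(x+y)$ on $\Omega$, and Proposition~\ref{pro} controls $x$ and $y$. For the main lower bound, we let the curves imitate the loadings in the bands where they can afford to. In the other bands we hide the loadings behind random signs.

\subsection*{Proof of Theorem~\ref{th:up}}

We have
\[
\wh C-C=\{(S-I)C+SN\}\wh M+SBF^\top\wh M-C\wh P .
\]
The expected squared norm of the first term is at most $\E\|(S-I)C\|^2+n\nu\|S\|^2\le n\rho(S)$. By Lemma~\ref{le:transfer}, Proposition~\ref{pro} and $\|S\|_\op\le1$,
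\[
\frac1n\E\|SBF^\top\wh M-C\wh P\|^2\lesssim\frac1n+\frac{\E(1+Q)^2}{1+\I}\lesssim\frac1n+\frac1{1+\I}.
\]
Minkowski's inequality completes the proof.\qed

\subsection*{Proof of Theorem~\ref{th:low}}

The upper bound is Theorem~\ref{th:up}. We bound $\Rk^*$ from below by each of the three terms in turn.

Let the errors be Gaussian and the $f_i$ i.i.d.\ $\mathcal N(0,I_r)$. Then $N$ has i.i.d.\ $\mathcal N(0,\nu)$ entries, and the moment conditions in Assumptions~\ref{as:f} and~\ref{as:e} hold. The curves will be centered Gaussian and independent of $(F,E)$. Hence $\E Q^2\le3(\E Q)^2$, and only $\E Q\le1$ needs checking. Let $f=(f_{11},\dots,f_{n1})^\top$ be the first column of $F$, and let $\xi\sim\mathcal N(0,I_n)$ be independent of $(F,E)$.

Define a reference loading matrix $B^\circ$ as follows. Its first block is $(I_r,0)^\top$. For $l\ge2$, choose $r$ disjoint subsets of $\B_l$, each of size $m_l'=\lfloor m_l/r\rfloor\ge m_l/(2r)$. Within $\B_l$, the $q$th column equals $(s_l/m_l')^{1/2}$ on the $q$th subset and is zero elsewhere. The columns have disjoint supports and squared norms at most $2$, so Assumption~\ref{as:b} holds. It still holds if signs of entries are changed, or if the $(1,1)$ entry is replaced by a number in $[1,2]$.

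\medskip\noindent\emph{Step 1: the term $\rho_0$.} This is Pinsker's argument. By continuity there is $\mu\in(0,1)$ such that $v_k=\nu(\sqrt{\tau_k/\mu}-1)_+$ satisfies $\sum_kv_k/\tau_k=1$. Take $B=B^\circ$ and independent $c_{ik}\sim\mathcal N(0,v_k)$, and reveal $F$. With $h_k=v_k/(v_k+\nu)$, the Bayes risk is $\sum_k\{(1-h_k)^2v_k+\nu h_k^2\}$. Now $(1-h_k)^2\tau_k\le\mu$, with equality when $v_k>0$. Thus $\sum_k(1-h_k)^2v_k=\mu=\max_k(1-h_k)^2\tau_k$, and the Bayes risk equals $\rho(\diag(h_k))\ge\rho_0$.

\medskip\noindent\emph{Step 2: the term $1/n$.} Let $c_i=(\xi_i,0,\dots,0)^\top$, so that $\E Q=1$. Replace the $(1,1)$ entry of $B^\circ$ by $3/2+\vartheta$, where $\vartheta=\pm\delta$ with equal probabilities and $\delta=1/(2\sqrt n)$. After $F$ and $N$ are revealed, the data reduce to $z=\xi+\vartheta f$.

For any estimator $\wh\xi$ we have $\|\wh\xi-\xi\|=\|(z-\wh\xi)-\vartheta f\|$. This is at least $\delta\|f\|$ unless $f^\top(z-\wh\xi)$ has the sign of $\vartheta$. Given $F$ and $N$, any guess of that sign fails with probability at least $\PP\{\mathcal N(0,1)>\delta\|f\|\}$. By the Paley--Zygmund and Markov inequalities, the event $1/4\le\|f\|^2/n\le8$ has probability at least $3/16-1/8$. On this event $1/4\le\delta\|f\|\le\sqrt2$. Hence $\E\|\wh\xi-\xi\|^2\gtrsim1$, and $\Rk^*\gtrsim1/n$.

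\medskip\noindent\emph{Step 3: the term $1/(1+\I)$.} Split the bands with $l\ge2$ and $s_l>0$ into
\[
\mathcal L=\{l:\ t_l\ge\nu+m_l\nu^2/(ns_l)\}
\]
and the remaining set $\mathcal H$. By \eqref{eq:index},
\begin{equation}\label{eq:LH}
\frac{s_l}{t_l}\le2w_ls_l\quad(l\in\mathcal L),\qquad
\min\Big\{\frac{s_l}{\nu},\frac{ns_l^2}{m_l\nu^2}\Big\}\le4w_ls_l\quad(l\in\mathcal H).
\end{equation}
In the first column of $B^\circ$, give independent uniform signs to the entries in the bands of $\mathcal H$. Let $d$ be the same column with those entries set to zero. Thus $d$ is deterministic and $d_1=1$. Put
\[
c_i=\theta\xi_id,\qquad\theta^2=(1+2M_0\I)^{-1}.
\]
By \eqref{eq:LH}, $\E Q\le\theta^2(1+M_0\sum_{l\in\mathcal L}s_l/t_l)\le1$. Every sign pattern therefore gives an admissible model. Since $c_{i1}=\theta\xi_i$, it suffices to show that, after averaging over the signs, every estimator of $\xi_i$ has mean squared error $\gtrsim1$.

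Reveal $z=f+\theta\xi$. A row $k$ of $Z$ with $d_k\ne0$ is $d_kz^\top$ plus noise. Rows outside the support of the first loading column involve only the other factors and noise. Neither kind of row adds information on $\xi$. Each remaining row $k$ lies in a band $l\in\mathcal H$. Divided by $\sqrt\nu$ and transposed, it has the form
\[
V_k=\varepsilon_k\varrho_kf+\chi_k,\qquad \varrho_k^2=s_l/(m_l'\nu),
\]
with independent signs $\varepsilon_k$ and independent $\chi_k\sim\mathcal N(0,I_n)$. If $\varphi$ is the standard normal density on $\mathbb R^n$, the density of $V_k$ given $f$ is
\[
q_k(v\mid f)=\varphi(v)\exp(-\varrho_k^2\|f\|^2/2)\cosh(\varrho_kf^\top v).
\]
Its score with respect to $f_{i1}$ is
\[
\ell_{ki}=\varrho_kV_{ki}\tanh(\varrho_kf^\top V_k)-\varrho_k^2f_{i1}
=\E(\varrho_k\varepsilon_k\chi_{ki}\mid V_k,f).
\]
The second expression shows that $\E(\ell_{ki}\mid f)=0$ and $\E\ell_{ki}^2\le\varrho_k^2$. In the first expression, bound the conditional variance by the second moment and use $|\tanh u|\le|u|$. This gives
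\[
\E\ell_{ki}^2\le\varrho_k^4\,(\E V_{ki}^4)^{1/2}\{\E(f^\top V_k)^4\}^{1/2}.
\]
If $n\varrho_k^2\le1$, then $\E V_{ki}^4\le12$, and $f^\top V_k=\varepsilon_k\varrho_k\|f\|^2+f^\top\chi_k$ has $L^4$ norm at most $5\sqrt n$. Hence $\E\ell_{ki}^2\le90\min(\varrho_k^2,n\varrho_k^4)$ in all cases. By \eqref{eq:LH},
\[
\sum_k\E\ell_{ki}^2\le90\sum_{l\in\mathcal H}\min\Big\{\frac{s_l}{\nu},\frac{ns_l^2}{m_l'\nu^2}\Big\}\le720\,r\,\I .
\]

We finish with the van Trees argument (Gill \& Levit 1995). The joint density of $(\xi,z,(V_k))$ is $\varphi(\xi)\varphi(z-\theta\xi)\prod_kq_k(V_k\mid z-\theta\xi)$. Its logarithmic derivative in $\xi_i$ is
\[
T_i=-\xi_i+\theta f_{i1}-\theta\sum_k\ell_{ki}.
\]
Given $(\xi,f)$, the $\ell_{ki}$ are independent over $k$ and centered. Therefore $\E T_i^2\le1+\theta^2+720r\theta^2\I\lesssim1$. The joint density has Gaussian decay in $\xi_i$, so integration by parts gives $\E\{(\wh\xi_i-\xi_i)T_i\}=1$ for every square integrable function $\wh\xi_i$ of $(z,(V_k))$. By the Cauchy--Schwarz inequality, $\E(\wh\xi_i-\xi_i)^2\gtrsim1$. Thus $\Rk^*\gtrsim\theta^2\gtrsim1/(1+\I)$.\qed

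\subsection*{Proof of Theorem~\ref{th:gsy}}

Put $a=\alpha\|R\|_\op/p$, so that $\|S_0-S_\alpha\|_\op\le a$. We have $\|C\|=O_p(\sqrt n)$, $\|N_1\|=O_p(\sqrt{nK/p})$, $\|Z_1\|=O_p(\sqrt n)$ and $\PP(\Omega)\to1$. The weight matrix of Theorem~\ref{th:up} is $W=w_2(I-S_0)$, and $\I=w_2s$. The projection $\wh P$ used by $\wh C_\alpha$ is a leading eigenprojection of
\[
w_2Z^\top(I-S_\alpha)Z=Z^\top WZ+w_2Z^\top(S_0-S_\alpha)Z .
\]
Absorb the last term into $\Delta$ in \eqref{eq:H}. With $g=\I$, this increases $y$ by at most $a\|Z_1\|^2/(ns)=O_p(a/s)$. If $\I\ge1$, Proposition~\ref{pro}(i) and Lemma~\ref{le:pert}(i) give $e=O_p(\I^{-1/2}+a/s)$. If $\I<1$, this bound is trivial. Since $S_0C=C$,
\begin{align*}
\|\wh C_\alpha-CM_F\|&=\|S_\alpha Z(\wh M-M_F)+(S_\alpha-S_0)CM_F+S_\alpha NM_F\|\\
&\le\|Z_1\|e+a\|C\|+\|N_1\|.
\end{align*}
This proves (i), and the only property of $F$ used was $\PP(\Omega)\to1$. Part (ii) follows because $\|CP_F\|=O_p(1)$ by \eqref{eq:CP}.\qed

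\subsection*{Proof of Theorem~\ref{th:sob}}

The bands satisfy the conditions of Theorem~\ref{th:low}. Keeping the first $K$ coordinates shows that $\rho_0\le K\nu+K^{-2\beta}$. Conversely, for any $S$, either $h_k\ge1/2$ for all $k\le K$, or $h_k<1/2$ for some $k\le K$. Hence $\rho_0\ge\min(K\nu,K^{-2\beta})/4$. Taking $K\asymp p^{1/(2\beta+1)}$ gives $\rho_0\asymp p^{-2\beta/(2\beta+1)}$.

Next, \eqref{eq:index} gives
\[
w_ls_l\asymp\min\big\{2^{2(\beta-\gamma)l},\ p\,2^{-2\gamma l},\ np^22^{-(4\gamma+1)l}\big\}.
\]
If $\gamma>\beta$, the first entry is summable and $\I\lesssim1$. For $\gamma\le\beta$, put
\begin{equation}\label{eq:J}
J=\min\big\{p^{1/(2\beta)},\ (np^2)^{1/(2\beta+2\gamma+1)}\big\},\qquad\text{so that}\quad p^{2/(4\beta+1)}\le J\le p .
\end{equation}
When $2^l\le J$, the minimum is the first entry. When $2^l>J$, it is at most $J^{2(\beta-\gamma)}(J/2^l)^{2\gamma}$. Summing over $l$ gives $\I\asymp J^{2(\beta-\gamma)}$ for $\gamma<\beta$, and $\I\asymp\log p$ for $\gamma=\beta$. Now apply Theorem~\ref{th:low}.\qed

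\subsection*{Proof of Theorem~\ref{th:ls}}

Use Gaussian errors and factors, the loading vector $b=B^\circ$, and $\xi$ as in the proof of Theorem~\ref{th:low}. Here $W=I-S_0$, so the first $K$ rows of $N$ are independent of $(C,F,\wh M)$. Recall that $b_1=1$. If the first row of $C$ is zero, it follows that
\begin{equation}\label{eq:lsrisk}
\Rk(\wh C_0)\ge K\nu(1-1/n)+n^{-1}\E\|F^\top\wh M\|^2,\qquad\|F^\top\wh M\|=\|F\|e .
\end{equation}
Let $K_*=p^{1/\{2(\beta-\gamma)+1\}}$. For $K\ge K_*$, the first term gives the claim, with $C=0$.

Let $K<K_*$. Since $K_*=o(p)$, for large $p$ there is a first band $\B_l$ lying entirely above $K$, and $2^l\asymp K$. Let $d$ equal $b$ on $\B_l$ and zero elsewhere. Take $c_i=\theta\xi_id$ with $\theta=\theta_0K^{-(\beta-\gamma)}$. This is admissible if the constant $\theta_0$ is small. In \eqref{eq:xy}, take $g=G=\sum_{k>K}b_k^2\asymp s_l\asymp K^{-2\gamma}$. The vector $\wt F-F$ is independent of $F$ and has i.i.d.\ $\mathcal N(0,\omega^2)$ entries, where
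\[
\omega^2=\theta^2s_l^2/g^2+\nu/g\asymp\theta^2+\nu/g .
\]
Since $\nu/g\lesssim p^{2\gamma-1}$, we can make $\omega$ smaller than any given constant by taking $\theta_0$ small and $p$ large.

We have $\E x^2=\omega^2$. Also $\E\|C\|^2=n\theta^2s_l$ and $\E\|C^\top WN\|^2=n^2\nu\theta^2s_l$. With Lemma~\ref{le:gram} and $n\ge p$, these give
\[
\E y\lesssim\theta^2+\theta\sqrt{\nu/g}+\nu/g\lesssim\omega^2 .
\]
By Markov's inequality, $x^2+y\lesssim\omega^2$ with probability at least $3/4$. On the intersection of this event with $\Omega$, Lemma~\ref{le:pert}(ii) gives $\|\wh P-P_{\wt F}\|_\op\le\omega/4$ once $\omega$ is small. By the law of large numbers, uniformly in $K$,
\[
\|P_{\wt F}-P_F\|_\op=\|M_F\wt F\|/\|\wt F\|=\omega(1+\omega^2)^{-1/2}\{1+o_p(1)\}.
\]
So, for large $p$, the event $\Omega\cap\{e\ge\omega/4\}$ has probability at least $1/2$. By \eqref{eq:lsrisk}, $\Rk(\wh C_0)\gtrsim\theta^2\gtrsim K_*^{-2(\beta-\gamma)}$, as claimed.

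Finally, for $n\ge p$ the second and third terms of \eqref{eq:rate} dominate. Both have exponents larger than $2(\beta-\gamma)/\{2(\beta-\gamma)+1\}$ when $0<\gamma<1/2$.\qed

\subsection*{Proof of Theorem~\ref{th:ad}}

\emph{Step 1: a good event.} Let $\Pi_l$ project onto the column space of $(B_l,C_l)$, which has dimension at most $2n$. Let $\mathcal G$ be the event that, for all $l$,
\[
\|N_l^\top N_l-m_l\nu I_n\|_\op\le\bar\nu(\sqrt{nm_l}+n),\qquad\|\Pi_lN_l\|_\op^2\le n\bar\nu .
\]
Apply Lemma~\ref{le:hw} conditionally on $(C,F)$ with $u=n+L$, and note that $\sigma\le\bar\sigma$. For a large absolute constant $\kappa_0$, this gives $\PP(\mathcal G^c\mid C,F)\le4L\exp(-n-L)\le1/n$. Steps 2 and 3 take place on $\mathcal G\cap\Omega$.

\medskip\noindent\emph{Step 2: a single band.} Put $g_l=\lambda_r(B_l^\top B_l)\ge s_l$, $\pi_l=\|C_l\|/\sqrt{ng_l}$ and $e_l=\|\wh P_l-P_F\|_\op$. We claim that, if $\kappa_1\ge2320$,
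\begin{equation}\label{eq:band}
\wh\delta_l\le4\kappa_1\{\pi_l+\psi_l(g_l)\},\qquad e_l\le\wh\delta_l+80\pi_l .
\end{equation}
Write $\psi=\psi_l(g_l)=a+b$, with $a=(\bar\nu/g_l)^{1/2}$. In \eqref{eq:xy}, let $W$ be the coordinate projection on $\B_l$ and let $g=g_l$. The definition of $\mathcal G$ gives
\[
x\le\pi_l+a,\qquad y\le(\pi_l+a)^2+b .
\]
Hence $x+y\le2(\pi_l+\psi)$ whenever $\pi_l+\psi\le1$. By Lemma~\ref{le:pert}(i), $e_l\le40(\pi_l+\psi)$ in all cases.

If $\pi_l+\psi\le1/40$, Lemma~\ref{le:pert}(ii) gives $\wh g_l\ge g_l/4$, so $\wh\delta_l\le4\kappa_1\psi$. Otherwise $\wh\delta_l\le1\le40(\pi_l+\psi)$. This proves the first claim.

The second claim is clear if $\pi_l\ge\min(1,\psi)$. If not, then $e_l\le\min(1,80\psi)$. With $D=\max(1,a^2,b)$, Lemma~\ref{le:pert}(iii) gives
\[
\wh g_l\le g_l\{3+6(1+a)^2+2b\}\le29Dg_l .
\]
Considering the three possible values of $D$, we find
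\[
\psi_l(\wh g_l)\ge\frac{a}{\sqrt{29D}}+\frac{b}{29D}\ge\frac{\min(1,\psi)}{29}.
\]
Thus $\wh\delta_l\ge\min(1,80\psi)\ge e_l$, and \eqref{eq:band} is proved.

\medskip\noindent\emph{Step 3: the selected band.} Fix $l_*$ with $2^{l_*}\asymp J$, where $J$ is given by \eqref{eq:J}, and put $\pi_*=80\max_{l\ge l_*}\pi_l$. By \eqref{eq:band} and the triangle inequality, $\Xi(\hat l)\le\Xi(l_*)\le2\wh\delta_{l_*}+2\pi_*$. If $\hat l\le l_*$, then $e_{\hat l}\le e_{l_*}+\wh\delta_{l_*}+\Xi(\hat l)$. If $\hat l>l_*$, then $e_{\hat l}\le\Xi(\hat l)+\pi_*$. In both cases
\[
e_{\hat l}\le4\wh\delta_{l_*}+3\pi_*\lesssim\psi_{l_*}(s_{l_*})+\pi_* .
\]
Since $\pi_l^2\le Qt_l/s_l$ and $\gamma<\beta$, we have $\pi_*^2\lesssim QJ^{-2(\beta-\gamma)}$. By \eqref{eq:J},
\[
\psi_{l_*}(s_{l_*})^2\lesssim\Big(1+\frac Ln\Big)^2\Big(\frac{J^{2\gamma}}p+\frac{J^{4\gamma+1}}{np^2}\Big)
\lesssim\Big(1+\frac{L^2}{n^2}\Big)J^{-2(\beta-\gamma)}.
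\]
Moreover $L^2J^{-2(\beta-\gamma)}\lesssim1$, because $J$ is at least a fixed power of $p$. Put $\Theta=(C+BF^\top)\wh M$. These bounds, the bound on $\PP(\mathcal G^c\mid C,F)$ and Lemma~\ref{le:transfer} yield
\begin{equation}\label{eq:Theta}
n^{-1}\E\|\Theta-C\|^2\lesssim n^{-1}+J^{-2(\beta-\gamma)}.
\end{equation}

\noindent\emph{Step 4: thresholding.} We have $\|Z_l\wh M-\Theta_l\|\le\|N_l\|$. Suppose first that $\|N_l\|\le\eta_l$. A retained block then has error at most $\eta_l\le\|\Theta_l\|$, and a discarded block has error $\|\Theta_l\|\le3\eta_l$. If instead $\|N_l\|>\eta_l$, the error is at most $2\eta_l+\|N_l\|$. Therefore
\[
\|\wt C_l-\Theta_l\|\le3\min(\|C_l\|,\eta_l)+3\|\Theta_l-C_l\|+3\|N_l\|\one\{\|N_l\|>\eta_l\}.
\]
For the first term,
\[
\frac1n\sum_l\E\min(\|C_l\|^2,\eta_l^2)\lesssim\sum_l\min(t_l,m_l/p)\lesssim p^{-2\beta/(2\beta+1)}.
\]
For the last term, let $X=\|N_l\|^2$. Then $\E X\le\eta_l^2/2$, and $\operatorname{Var}X\lesssim nm_l\nu^2$ by \eqref{eq:var}. On the event $X>\eta_l^2$ we have $X\le4(X-\E X)^2/\eta_l^2$. Hence $\E X\one\{X>\eta_l^2\}\lesssim\nu$, and these terms contribute at most a multiple of $L\nu/n\lesssim1/n$ to the risk. Combining this with \eqref{eq:Theta} and \eqref{eq:J} proves the theorem.\qed

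\section*{Appendix B}

\begin{proposition}\label{pro}
Let Assumptions~\ref{as:c}, \ref{as:b} and~\ref{as:e} hold, and let $W$ be as in Theorem~\ref{th:up}. Write $\E_0$ for expectation given $(C,F)$.
\begin{enumerate}
\item[(i)] If $\I\ge1$, we may take $g=\I$ in \eqref{eq:xy}. Then $y\le Q/\I+y'$, where $\E_0(x^2+y'^2)\lesssim(1+Q)/\I$.
\item[(ii)] On $\Omega$, $\E_0e^2\lesssim(1+Q)/(1+\I)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Assumption~\ref{as:b} gives $G=\sum_lw_lB_l^\top B_l\succeq\I I_r$. The weights satisfy $w_l(t_l+\nu)\le1$ and $w_lm_l\nu^2/n\le s_l$. Consequently,
\[
\|W^{1/2}C\|^2\le nQ,\qquad\nu\|W\|_\op\le1,\qquad\nu^2\|W\|^2\le n\I .
\]
The matrix $O=W^{1/2}BG^{-1/2}$ has $r$ orthonormal columns, and $UG^{-1/2}=(C+N)^\top W^{1/2}O$. Hence
\[
\E_0\|UG^{-1/2}\|^2\le nQ+n\nu\tr(O^\top WO)\le n(Q+r),
\]
so $\E_0x^2\le(Q+r)/\I$. Next, $\|C^\top WC\|_\op\le nQ$, so we may take
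\[
y'=\big\{2\|C^\top WN\|+\|N^\top WN-\nu\tr(W)I_n\|_\op\big\}/(n\I).
\]
We have $\E_0\|C^\top WN\|^2=n\nu\|WC\|^2\le n^2Q$. By Lemma~\ref{le:gram}, the second norm has mean square $\lesssim n^2\I+n^2$. This proves (i).

Part (ii) is trivial if $\I<1$. Otherwise, Lemma~\ref{le:pert}(i) and $e\le1$ give
\[
e^2\lesssim x^2+y'^2+\min(1,Q^2/\I^2)\le x^2+y'^2+Q/\I,
\]
and (i) applies.
\end{proof}

\section*{Appendix C}

The first lemma applies the argument of Davis \& Kahan (1970) after completing a square. This avoids any condition on the largest eigenvalue of $G$.

\begin{lemma}\label{le:pert}
Let $\|F^\top F/n-I_r\|_\op\le1/2$ and $G\succeq gI_r$ with $g>0$. Let
\[
H=FGF^\top+FU^\top+UF^\top+\Delta+\kappa I_n,
\]
where $\Delta$ is symmetric and $\kappa\in\mathbb R$. Define $\wt F,x,y$ by \eqref{eq:xy}, and let $\wh P$ project onto $r$ leading eigenvectors of $H$.
\begin{enumerate}
\item[(i)] $\|\wh P-P_F\|_\op\le20(x+y)$.
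\item[(ii)] If $x+y\le1/20$, then $\|\wh P-P_{\wt F}\|_\op\le3(x^2+y)$ and $\lambda_r(H)-\lambda_{r+1}(H)\ge ng/4$.
\item[(iii)] If $g=\lambda_r(G)$, then $\lambda_r(H)-\lambda_{r+1}(H)\le ng(3+4x^2+2y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may take $\kappa=0$. Then $H=\wt FG\wt F^\top+\Delta'$ with $\Delta'=\Delta-UG^{-1}U^\top$, and
\[
\|\Delta'\|_\op\le ng(x^2+y),\qquad\|\wt F-F\|_\op\le x\sqrt n .
\]
We use the identity $\|P-P'\|_\op=\|(I-P')P\|_\op$ for orthogonal projections of equal rank.

Suppose that $x+y\le1/20$. Then $\lambda_r(\wt FG\wt F^\top)\ge ng(2^{-1/2}-1/20)^2\ge0.43ng$. Weyl's inequality gives $\lambda_r(H)\ge0.38ng$ and $\lambda_{r+1}(H)\le0.05ng$. Let $\wh V$ hold the $r$ leading orthonormal eigenvectors, and let $\wh\Lambda$ be the diagonal matrix of their eigenvalues. From $M_{\wt F}\wh V\wh\Lambda=M_{\wt F}\Delta'\wh V$ we get $\|M_{\wt F}\wh V\|_\op\le3(x^2+y)$, which proves (ii). In the same case,
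\[
\|P_{\wt F}-P_F\|_\op\le\|M_{\wt F}(F-\wt F)\|_\op\sqrt{2/n}\le\sqrt2\,x,
\]
so (i) holds. If $x+y>1/20$, then (i) is trivial.

For (iii), note that $G^{1/2}\wt F^\top\wt FG^{1/2}\preceq\|\wt F\|_\op^2G$. Hence $\lambda_r(\wt FG\wt F^\top)\le g\|\wt F\|_\op^2\le ng(3+2x^2)$. Since $\lambda_{r+1}(\wt FG\wt F^\top)=0$, Weyl's inequality gives the claim.
\end{proof}

\begin{lemma}\label{le:transfer}
Under Assumptions~\ref{as:c}--\ref{as:f}, every random orthogonal projection $\wh P$ of rank $r$ satisfies
\[
n^{-1}\E\big(\|BF^\top\wh M\|^2+\|C\wh P\|^2\big)\lesssim n^{-1}+\E\{(1+Q)e^2\one_\Omega\}.
\]
\end{lemma}

\begin{proof}
Note that $\|C\|^2\le nQ$ and $\|B\|_\op\le M_0$. Let $D=\|F^\top F/n-I_r\|$. On $\Omega^c$ we have $D>1/2$, so $\|F\|^2/n\le r+\sqrt rD\le6rD^2$. By independence, $\E Q\one_{\Omega^c}\le\PP(\Omega^c)\le4M_0/n$. The contribution of $\Omega^c$ is therefore $\lesssim1/n$.

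On $\Omega$ we have $\|F^\top\wh M\|^2\le\|F\|^2e^2\le3rne^2/2$ and $\|C\wh P\|\le\|CP_F\|+\sqrt{nQ}\,e$. Finally, by independence again,
\begin{equation}\label{eq:CP}
\E\|CP_F\|^2\one_\Omega\le\frac2n\E\|CF\|^2=\frac2n\E\tr\{C(\E FF^\top)C^\top\}\le2M_0 .
\end{equation}
Adding these bounds proves the lemma.
\end{proof}

\begin{lemma}\label{le:gram}
Under Assumption~\ref{as:e}, every deterministic $W\succeq0$ satisfies
\[
\E\|N^\top WN-\nu\tr(W)I_n\|_\op^2\lesssim\nu^2\big(n\|W\|^2+n^2\|W\|_\op^2\big).
\]
\end{lemma}

\begin{proof}
The matrix $\Psi/\sqrt p$ is orthogonal. After conjugating $W$ and rescaling, it suffices to prove the bound with $\sigma=1$ and with $(E,1)$ in place of $(N,\nu)$. We use two published results.

(a) Let $X$ have $n$ columns and independent centered entries whose absolute moments of order $9/2$ are at most one. If $D$ is deterministic with $m$ rows, then $\E\|DX\|_\op\lesssim(\sqrt n+\sqrt m)\|D\|_\op$ (Vershynin 2011, Theorem~1.1).

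(b) For independent centered random vectors $X_a$ in a normed space, $\E\|\sum_aX_a\|^2\lesssim(\E\|\sum_aX_a\|)^2+\E\max_a\|X_a\|^2$. This is the Hoffmann-J\o rgensen inequality (Ledoux \& Talagrand 1991, Theorem~6.20).

First let $D$ have at most $n$ rows, and denote its columns by $d_j$. The matrix $DE$ is a sum of independent centered matrices with spectral norms $|\epsilon_{ji}|\,\|d_j\|$. Since $\sum_j\|d_j\|^4\le n\|D\|_\op^4$,
\[
\E\max_{j,i}\epsilon_{ji}^2\|d_j\|^2\le\Big(n\,\E\epsilon_{11}^4\sum_j\|d_j\|^4\Big)^{1/2}\lesssim n\|D\|_\op^2 .
\]
So (a) and (b) give
\begin{equation}\label{eq:DE}
\E\|DE\|_\op^2\lesssim n\|D\|_\op^2 .
\end{equation}
Multiply $W$ on the left by an orthogonal matrix so that its rows are orthogonal with non-increasing norms. Split these rows into consecutive groups $D_1,D_2,\dots$ of $n$ rows, the last possibly smaller. Then $n\|D_{a+1}\|_\op^2\le\|D_a\|^2$, and \eqref{eq:DE} gives
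\begin{equation}\label{eq:WE}
\E\|WE\|_\op^2\le\sum_a\E\|D_aE\|_\op^2\lesssim n\|W\|_\op^2+\|W\|^2 .
\end{equation}

Now let $H=E^\top WE$. Its diagonal entries have mean $\tr W$ and variance
\begin{equation}\label{eq:var}
\operatorname{Var}H_{ii}=2\|W\|^2+(\E\epsilon_{11}^4-3)\sum_jW_{jj}^2\lesssim\|W\|^2 .
\end{equation}
Thus $\E\max_i(H_{ii}-\tr W)^2\lesssim n\|W\|^2$. For the off-diagonal part we use the standard decoupling identity. This part equals $4\E_\Pi\{\Pi H(I-\Pi)\}$, where $\Pi$ is diagonal with independent Bernoulli$(1/2)$ entries. For fixed $\Pi$, the matrix $\Pi H(I-\Pi)$ has the law of $\Pi E'^\top WE(I-\Pi)$, where $E'$ is an independent copy of $E$. By Jensen's inequality, the mean squared spectral norm of the off-diagonal part is at most $16\,\E\|E'^\top WE\|_\op^2$. Apply \eqref{eq:DE} conditionally with $D=E'^\top W$, and then \eqref{eq:WE}. The result is $\lesssim n^2\|W\|_\op^2+n\|W\|^2$.
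\end{proof}

\begin{lemma}\label{le:hw}
Let Assumption~\ref{as:e} and \eqref{eq:subg} hold, and let $\Pi$ be a deterministic orthogonal projection of rank $m$ on $\mathbb R^p$. There is an absolute constant $c$ such that, for every $u\ge0$, with probability at least $1-2\exp(-u)$,
\[
\|N^\top\Pi N-m\nu I_n\|_\op\le\frac{c\bar\sigma^2}{p}\big\{\sqrt{m(n+u)}+n+u\big\}.
\]
\end{lemma}

\begin{proof}
For a unit vector $v\in\mathbb R^n$, the coordinates of $Ev$ are independent, have variance $\sigma^2$ and satisfy \eqref{eq:subg}. Also $v^\top N^\top\Pi Nv=p^{-1}\|\Pi'Ev\|^2$, where $\Pi'=\Psi\Pi\Psi^\top/p$ is a projection of rank $m$. The Hanson--Wright inequality (Rudelson \& Vershynin 2013, Theorem~1.1) gives, for an absolute constant $c'$ and all $t>0$,
\[
\PP\Big\{\big|\|\Pi'Ev\|^2-m\sigma^2\big|>c'\bar\sigma^2(\sqrt{mt}+t)\Big\}\le2\exp(-t).
\]
The unit sphere has a $1/4$-net with at most $9^n$ points. The spectral norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. A union bound with $t=u+n\log9$ completes the proof.
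\end{proof}

\end{document}
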